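# A sharp robustness bound for slow quantum annealing and a separation from bang-bang protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent control error multiplies the Hamiltonian of a quantum device by an unknown factor $1+\epsilon(\tau)$ with $|\epsilon(\tau)|\le\hat\epsilon$. Funcke and Berberich bounded its effect on quantum annealing by $\hat\epsilon\int_0^T\|H\|\,d\tau$, and their analysis suggests that annealing is more robust than bang-bang control. We strengthen both findings. For slow annealing along a non-degenerate ground state and any $\hat\epsilon<1$, the worst-case error angle is asymptotically at most $\kappa(\hat\epsilon)\ell$. Here $\ell$ is the length of the ground state path and $\kappa(\hat\epsilon)=\frac2\pi\hat\epsilon+O(\hat\epsilon^3)$. This bound involves neither the run time nor the norm of the Hamiltonian, and $\kappa(\hat\epsilon)$ is best possible. We then prove the suggested advantage for unstructured search with the projector mixer and for the Ising ring. On a ring with an even number $N$ of spins and $\hat\epsilon\le1/2$, linear annealing of polynomial duration succeeds with probability at least $N^{-2\hat\epsilon^2}$ under every error. For every bang-bang protocol, of any depth, some error lowers the success probability to at most $2^{-\lfloor\hat\epsilon N/30\rfloor}$.

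## 1. Introduction

Many quantum optimization algorithms prepare the ground state of a cost Hamiltonian with the help of a second, mixing Hamiltonian. Quantum annealing (QA, [1]) passes gradually from one to the other, whereas the quantum approximate optimization algorithm (QAOA, [2]) alternates between them. In the language of optimal control, QAOA is a bang-bang protocol and QA is a singular one. Pontryagin's maximum principle has been used to decide which structure is best without noise [3, 4, 5].

Noise can change this comparison. Funcke and Berberich [6], extending work on circuits [7], studied coherent control errors. They showed that $L=\int_0^T\|H\|\,d\tau$ is a Lipschitz bound for the final state as a function of the error signal. They also showed that penalizing $L$ widens the singular region in the maximum principle, and took this as evidence that QA is more robust than QAOA. However, $L$ grows linearly with the run time, so it gives no guarantee for slow annealing. Moreover, an upper bound on the error cannot show that QAOA is less robust.

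Several other works bear on these questions. Worst-case fidelity bounds for broader error classes are given in [8, 9], and they also deteriorate with depth or duration. The speed limit of Il'in and Lychkovskiy [10, Theorem 2] allows one to replace $L$ by the length of the noise-free trajectory; see [11] for related bounds. The robustness of adiabatic algorithms was already discussed in [12]. The work closest to ours is that of García-Pintos et al. [13]. They observed that adiabatic evolution resists over-rotations because its energy variance is small, and they compared it numerically with one bang-bang schedule. That comparison is perturbative and averages over white noise. For QAOA, precision errors are studied in [14] and Pauli noise in [15]. We are not aware of an earlier sharp worst-case bound for annealing, or of a separation from all bang-bang protocols.

In this paper, we keep the error model of [6] and analyze the worst case directly. For slow annealing along a non-degenerate ground state, we replace the Lipschitz bound by a bound that does not grow with the run time. Its constant is optimal for every $\hat\epsilon<1$. For two-level systems, no protocol beats slow annealing to first order in $\hat\epsilon$. We then prove lower bounds for bang-bang protocols of arbitrary depth, which give exponential separations for two families of problems. On the Ising ring, we also bound from below the time that a robust protocol must spend in singular sections. Finally, we answer a uniqueness question left open in [6].

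Section 2 fixes the setting and recalls the results of [6]. Section 3 presents the robustness bound and its optimality. Section 4 treats bang-bang protocols and the regularized problem. Section 5 contains the separations, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Quantum annealing and coherent control errors

Let $B$ and $C$ be Hermitian matrices, the mixer and the cost Hamiltonian, and let $x^B$ be a ground state of $B$. We may restrict both matrices to any subspace $\mathcal H$ that contains $x^B$ and is invariant under $B$ and $C$. We write $d=\dim\mathcal H\ge2$. All norms are Euclidean or spectral.

A *protocol* is a measurable function $u:[0,T]\to[0,1]$, and $H(u)=uB+(1-u)C$. A protocol is *bang-bang* if it takes only the values $0$ and $1$. The times with $0<u(\tau)<1$ form its *singular sections*.

**Coherent control error.** Fix $0<\hat\epsilon<1$. An *admissible error* is a measurable function $\epsilon:[0,T]\to[-\hat\epsilon,\hat\epsilon]$. The state evolves by
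$$\dot x_\epsilon(\tau)=-i\,(1+\epsilon(\tau))\,H(u(\tau))\,x_\epsilon(\tau),\qquad x_\epsilon(0)=x^B. \tag{1}$$

We compare states by the angle $\operatorname{dist}(x,y)=\arccos|\langle x|y\rangle|$, which is a unitarily invariant metric on states modulo phase. If $C$ has a unique ground state $x^C$ in $\mathcal H$, the *worst-case error* of a protocol is
$$\Theta(u)=\sup_{\epsilon\text{ admissible}}\operatorname{dist}\big(x_\epsilon(T),x^C\big).$$

**Lipschitz bound and regularization [6].** Every protocol and every admissible error satisfy
$$|\langle x_\epsilon(T)|x_0(T)\rangle|\ge1-\tfrac12(\hat\epsilon L)^2,\qquad L=\int_0^Tq(u(\tau))\,d\tau,\qquad q(u)=\|H(u)\|. \tag{2}$$
The regularized problem of [6] minimizes $\langle x_0(T)|C|x_0(T)\rangle+\zeta L$ for given $T$ and $\zeta>0$. By the maximum principle, each optimal protocol has a continuous switching function $\mu$ such that
$$u^*(\tau)\in\arg\max_{u\in[0,1]}\big\{\mu(\tau)u-\zeta q(u)\big\}\qquad\text{for almost all }\tau. \tag{3}$$

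## 3. Robustness of slow quantum annealing protocols

We consider protocols $u_T(\tau)=f(\tau/T)$, where $f\in C^2[0,1]$ decreases strictly from $1$ to $0$. We assume that the lowest eigenvalue of $H(u)$ on $\mathcal H$ is simple for every $u\in[0,1]$. For the Ising models of [6], the Perron–Frobenius theorem gives this on the spin-flip symmetric subspace whenever the optimal configuration is unique up to a global flip.

Let $K(s)$ be $H(f(s))$ minus its lowest eigenvalue. Let $P_\omega(s)$ be the spectral projections of $K(s)$ for its distinct eigenvalues $\omega>0$, and let $\Delta>0$ be the minimal gap. Choose unit ground states $g(s)$ of class $C^2$ with $\langle g|g'\rangle=0$. Let $M\ge1$ bound $\|K'\|$, $\|g'\|$ and $\|g''\|$. We use the two lengths
$$\ell=\int_0^1\|g'(s)\|\,ds,\qquad \ell_\infty=\int_0^1\max_{\omega>0}\|P_\omega(s)g'(s)\|\,ds\ \le\ \ell .$$
Neither depends on $f$, on $T$, or on the overall energy scale.

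The noise level enters through two constants. The first, $\kappa=\kappa(\hat\epsilon)$, is the unique solution in $[0,1]$ of
$$\kappa=\frac{2\hat\epsilon}{\pi}\Big(\sqrt{1-\kappa^2}+\kappa\arcsin\kappa\Big). \tag{4}$$
It satisfies $\kappa<\hat\epsilon$ and $\kappa=\frac2\pi\hat\epsilon+O(\hat\epsilon^3)$, see Appendix A. The second is $\nu=\hat\epsilon/\sqrt{2(1-\hat\epsilon^2)}$.

**Theorem 1 (Robustness bound).** *Under these assumptions, for all $T\ge1$,*
$$\Theta(u_T)\le\kappa\,\ell+\Big(5M^3+\frac{2\pi M}{\Delta}\Big)T^{-1/3}. \tag{5}$$
*Moreover,*
$$\limsup_{T\to\infty}\Theta(u_T)\le\min\{\kappa\,\ell,\ \nu\,\ell_\infty\}. \tag{6}$$

The proof is in Appendix B. By the adiabatic theorem, $x_0(T)$ tends to $x^C$ up to a phase. Hence (6) gives
$$\liminf_{T\to\infty}\ \inf_\epsilon|\langle x_\epsilon(T)|x_0(T)\rangle|\ge1-\tfrac12\min\{\kappa\ell,\nu\ell_\infty\}^2 .$$
This is (2) with the divergent quantity $\hat\epsilon L$ replaced by a constant.

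The reason is that a coherent control error only changes the speed of the clock. To cause a transition in a slow protocol, it must oscillate in resonance with that transition. The constant $\kappa$ bounds the strength of one resonance. The constant $\nu$ limits how many frequencies a bounded signal can drive at once, which is why $\ell_\infty$ contains a maximum over $\omega$ instead of a sum.

*Remark.* The speed limit of [10] yields at best $\hat\epsilon\ell$ in the slow limit. Theorem 1 improves both the constant and the length. For fast protocols, (2) and [10] may be better than (5).

The next result limits the robustness of every protocol, slow or fast.

**Theorem 2 (Optimality).** *Let $d=2$, suppose that $B$ and $C$ do not commute on $\mathcal H$, and put $D=\operatorname{dist}(x^B,x^C)$. Every protocol of any duration satisfies*
$$\sin\Theta(u)\ge\max\Big\{\kappa\sin D,\ \frac2\pi\hat\epsilon D\Big\}. \tag{7}$$

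The proof is in Appendix C. In a two-level system, the ground state of $H(u)$ moves monotonically along the shortest arc from $x^B$ to $x^C$, so $\ell=D$. Theorems 1 and 2 therefore give
$$\arcsin\max\Big\{\kappa\sin D,\ \frac2\pi\hat\epsilon D\Big\}\ \le\ \inf_{T,u}\Theta(u)\ \le\ \kappa D .$$
Letting $D\to0$ shows that $\kappa$ cannot be lowered in Theorem 1, for any $\hat\epsilon$. For fixed $D$, the optimal worst-case error is $\frac2\pi\hat\epsilon D+O(\hat\epsilon^3)$, and slow annealing attains it to this order.

## 4. Bang-bang protocols and the regularized problem

During a bang, the error rescales $B$ or $C$ alone. It can therefore change the balance between the two Hamiltonians, which is impossible at a fixed singular value of $u$. The following theorem shows that extra depth cannot always compensate for this.

**Theorem 3 (Obstruction for bang-bang protocols).** *Suppose that some eigenvector of $C$ in $\mathcal H$ lies within angle $\delta>0$ of $x^B$. Then every bang-bang protocol, of any duration and with any number of switches, satisfies*
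$$\inf_{\epsilon\text{ admissible}}\operatorname{dist}\big(x_\epsilon(T),x^B\big)\le\frac{4(d-1)\,\delta}{\hat\epsilon}. \tag{8}$$

Thus, if $\hat\epsilon\gg d\delta$, some error leaves the final state almost equal to the initial one. The proof is in Appendix C. For a QAOA circuit, it uses only one constant over- or under-rotation per bang.

Switching is also excluded by the regularized problem. The singular control law in [6] assumes that the maximizer in (3) is unique, and for the spectral norm this was left open.

**Proposition 4 (Continuity of regularized optima).** *Let $B=-\sum_{i=1}^N\sigma_i^x$ on $(\mathbb C^2)^{\otimes N}$, and let $C$ be diagonal and not a multiple of the identity. Then $q$ is strictly convex on $[0,1]$. For every $\zeta>0$, every optimal protocol of the regularized problem agrees almost everywhere with a continuous function.*

*Proof.* The function $q$ is convex. Suppose that it is affine on $[u_1,u_2]$ with $u_1<u_2$, and let $\bar u$ be the midpoint. Choose a unit eigenvector $y$ of $H(\bar u)$ and a sign with $\pm\langle y|H(\bar u)|y\rangle=q(\bar u)$. The inequalities $\pm\langle y|H(u_i)|y\rangle\le q(u_i)$, $i=1,2$, average to an equality, so both are equalities. Hence $y$ is an eigenvector of $H(u_1)$ and $H(u_2)$, and thus of $C$.

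By the Perron–Frobenius theorem, the lowest eigenvector of $H(\bar u)$ has no zero entry. Conjugation by $\prod_i\sigma_i^z$ shows the same for the highest eigenvector. A diagonal matrix with such an eigenvector is a multiple of the identity, which is a contradiction.

So $q$ is strictly convex, and the maximizer in (3) is unique. By compactness, it depends continuously on $\mu(\tau)$. ∎

## 5. Separation between annealing and bang-bang protocols

We first consider the Ising ring, which belongs to the class of models used in [6]:
$$B=-\sum_{i=1}^N\sigma_i^x,\qquad C=-\sum_{i=1}^N\sigma_i^z\sigma_{i+1}^z,\qquad \sigma^z_{N+1}=\sigma^z_1 .$$
Let $E_\epsilon=\langle x_\epsilon(T)|C|x_\epsilon(T)\rangle+N$ be the excess cost, and let $p_\epsilon$ be the probability of measuring a ground state of $C$. We quantify the singular part of a protocol by
$$S(u)=\int_0^T\big(1-|2u(\tau)-1|\big)\,d\tau .$$
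This vanishes for bang-bang protocols and never exceeds the total duration of the singular sections.

**Theorem 5 (Separation on the Ising ring).** *Let $N\ge4$ be even and $0<\hat\epsilon\le1/2$.*

*(a) There is an absolute constant $c$ such that, for $T\ge c\,(N/\hat\epsilon)^c$, the linear protocol $u(\tau)=1-\tau/T$ satisfies*
$$E_\epsilon\le4\hat\epsilon^2\ln N,\qquad p_\epsilon\ge N^{-2\hat\epsilon^2}$$
*for every admissible error.*

*(b) For every protocol $u$ of any duration, there is an admissible error with*
$$E_\epsilon\ge2m,\qquad p_\epsilon\le2^{-m},\qquad\text{where}\quad m=\Big\lfloor\frac{N}{30/\hat\epsilon+76\,S(u)}\Big\rfloor .$$
*For bang-bang protocols, $m=\lfloor\hat\epsilon N/30\rfloor$.*

The proof is in Appendix D. At a fixed noise level, the worst-case excess cost is at most logarithmic in $N$ for slow annealing, and it is linear in $N$ for every bang-bang protocol. By (b), any protocol with worst-case excess cost $O(\ln N)$ must spend time $\Omega(N/\ln N)$ in singular sections. On the ring, the long singular sections favored by the regularization in [6] are thus necessary for robustness.

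One can also compare tolerable noise levels. By (a), annealing succeeds with probability above $1/2$ for $\hat\epsilon$ up to order $(\ln N)^{-1/2}$. By (b), a bang-bang protocol needs $\hat\epsilon<30/N$ for the same guarantee. The earlier bounds certify much less for annealing. Since $L\ge NT/2$, the bound (2) requires $\hat\epsilon=O(1/(NT))$. Since $\ell=\Omega(\sqrt N)$ (Appendix D), the bound $\hat\epsilon\ell$ requires $\hat\epsilon=O(N^{-1/2})$.

Our second example is unstructured search. Here $C=-|z_*\rangle\langle z_*|$ for a marked string $z_*\in\{0,1\}^N$, and $x^B$ is the uniform superposition.

**Corollary 6 (Separation for search).** *Let $B=-|x^B\rangle\langle x^B|$ and $0<\hat\epsilon<1$. Every bang-bang protocol has worst-case success probability $O(2^{-N}\hat\epsilon^{-2})$. For every $\xi\in(0,1)$, there is a continuous protocol of duration $O(2^{N/2}\xi^{-3})$ with worst-case success probability at least $\cos^2(\pi\kappa/2)-\xi$.*

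*Proof.* Take $\mathcal H=\operatorname{span}\{x^B,z_*\}$. The state in $\mathcal H$ orthogonal to $z_*$ is an eigenvector of $C$ at angle $\delta=\arcsin2^{-N/2}$ from $x^B$. Since $|\langle z_*|x\rangle|\le\delta+\operatorname{dist}(x,x^B)$, Theorem 3 bounds the worst-case success probability by $(5\delta/\hat\epsilon)^2$.

For annealing, we adapt the speed to the gap, in the spirit of [16]. Let $\Delta(u)\ge2^{-N/2}$ be the gap of $H(u)$, and introduce the time $d\tilde\tau=\Delta(u)\,d\tau$. Up to a phase, (1) keeps its form, with Hamiltonian $I-|g\rangle\langle g|$ and the same admissible errors. Choose $u$ so that $g$ moves from $x^B$ to $z_*$ at constant speed for $\tilde\tau\in[0,\tilde T]$. The proof of (5) does not use the affine form of $H$, so it applies with $\Delta=1$, $M=3$ and $\ell<\pi/2$. Hence $\Theta\le\pi\kappa/2+O(\tilde T^{-1/3})$, while $T\le2^{N/2}\tilde T$. Take $\tilde T$ of order $\xi^{-3}$. ∎

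*Remark.* Both separations rely on the error model of [6], in which one factor multiplies all of $H(u)$. If $B$ and $C$ carry independent errors at the same time, the argument for Theorem 5(b) applies to every protocol with $m=\lfloor\hat\epsilon N/30\rfloor$: one gives the two errors opposite signs. Adiabatic search is likewise known to be sensitive to errors in the schedule itself [17, 18].

## 6. Conclusion

For slow annealing along a non-degenerate ground state, the worst-case effect of coherent control errors is bounded by the geometry of the ground state path, with the optimal constant $\kappa(\hat\epsilon)$. For the Ising ring and for search with the projector mixer, annealing has an exponentially larger worst-case success probability than any bang-bang protocol at a fixed noise level. This proves, for these families, the advantage suggested in [6].

We do not claim such a separation for every cost Hamiltonian, and we have not optimized the rate in (5) or the run time in Theorem 5(a). It remains open whether the factor $\ln N$ is unavoidable on the ring. It would also be useful to control $\ell_\infty$ for non-integrable Ising models, and to test it as a design criterion in place of $L$.

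## Appendix A. Technical preliminaries

**Step protocols.** By Duhamel's formula, replacing $u$ by $\tilde u$ changes $x_\epsilon(T)$ by at most $2\|B-C\|\int_0^T|u-\tilde u|\,d\tau$, uniformly in $\epsilon$. Step protocols are dense in $L^1$ among all protocols, and $\{0,1\}$-valued step protocols are dense among bang-bang protocols. It therefore suffices to prove Theorems 2 and 3 for step protocols.

**The constant $\kappa$.** For $\gamma\in[0,1]$, let
$$\Gamma(\gamma)=\frac1{2\pi}\int_0^{2\pi}|\cos\phi-\gamma|\,d\phi=\frac2\pi\Big(\sqrt{1-\gamma^2}+\gamma\arcsin\gamma\Big).$$
Then $\Gamma(0)=2/\pi$, $\Gamma(1)=1$ and $\Gamma'(\gamma)=\frac2\pi\arcsin\gamma\in[0,1]$. Hence $\gamma-\hat\epsilon\,\Gamma(\gamma)$ is strictly increasing and has exactly one zero $\kappa$, which solves (4) and lies in $(0,\hat\epsilon)$. The expansion of $\kappa$ follows from $\Gamma(\gamma)=2/\pi+O(\gamma^2)$. We also record that
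$$\gamma\ge\hat\epsilon\,\Gamma(\gamma)\quad\Longrightarrow\quad\gamma\ge\kappa. \tag{A.1}$$

## Appendix B. Proof of the robustness bound

We first bound the resonances that a faulty clock can produce.

**Lemma B.1.** *Let $\epsilon$ be admissible on $[0,h]$, and put*
$$t(\tau)=\int_0^\tau(1+\epsilon(\tau'))\,d\tau',\qquad b(\omega)=\frac1h\int_0^he^{i\omega t(\tau)}\,d\tau .$$

*(a) For $\omega>0$, we have $|b(\omega)|\le\kappa+2\pi/(\omega h)$.*

*(b) If $\omega_1,\dots,\omega_n\ge\eta>0$ differ pairwise by at least $\eta$, then*
$$\sum_{l=1}^n|b(\omega_l)|^2\le\nu^2+\frac{\pi}{(1-\hat\epsilon)\eta h}.$$

*Proof.* (a) For a suitable constant $\phi_0$ and $\phi(\tau)=\omega t(\tau)+\phi_0$, we have $h|b(\omega)|=\int_0^h\cos\phi(\tau)\,d\tau$. Define
$$\chi(\phi)=\frac{\cos\phi-\kappa+\hat\epsilon\,|\cos\phi-\kappa|}{1-\hat\epsilon^2}.$$
This equals $(\cos\phi-\kappa)/(1-\hat\epsilon)$ where $\cos\phi\ge\kappa$, and $(\cos\phi-\kappa)/(1+\hat\epsilon)$ elsewhere. In both cases, $\cos\phi-\kappa\le(1+\epsilon)\chi(\phi)$ for all $|\epsilon|\le\hat\epsilon$. Since $d\phi=\omega(1+\epsilon)\,d\tau$,
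$$h\big(|b(\omega)|-\kappa\big)\le\frac1\omega\int_{\phi(0)}^{\phi(h)}\chi(\phi)\,d\phi .$$
The periodic function $\chi$ has mean zero, because $\kappa=\hat\epsilon\,\Gamma(\kappa)$. Its integral over any interval is thus at most the integral of its negative part over one period. This is at most $\int_0^{2\pi}(1-\cos\phi)\,d\phi=2\pi$.

(b) The Montgomery–Vaughan inequality [19] states that, for finitely many real numbers $\lambda$ that differ pairwise by at least $\eta$,
$$\int_0^R\Big|\sum_\lambda a_\lambda e^{i\lambda t}\Big|^2dt\le\Big(R+\frac{2\pi}\eta\Big)\sum_\lambda|a_\lambda|^2 .$$
By duality, every $w\in L^2[0,R]$ satisfies
$$\sum_\lambda\Big|\int_0^Rw(t)e^{i\lambda t}dt\Big|^2\le\Big(R+\frac{2\pi}\eta\Big)\int_0^R|w|^2dt .$$
Apply this with $R=t(h)$, $w=d\tau/dt$ and the frequencies $0,\pm\omega_1,\dots,\pm\omega_n$. Since $b(0)=1$ and $|b(-\omega)|=|b(\omega)|$, we obtain
$$1+2\sum_l|b(\omega_l)|^2\le\Big(1+\bar\epsilon+\frac{2\pi}{\eta h}\Big)A,\qquad A=\frac1h\int_0^h\frac{d\tau}{1+\epsilon},$$
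where $\bar\epsilon$ is the mean of $\epsilon$. Averaging $1/(1+\epsilon)\le(1-\epsilon)/(1-\hat\epsilon^2)$ gives $(1+\bar\epsilon)A\le1/(1-\hat\epsilon^2)=1+2\nu^2$. Together with $A\le1/(1-\hat\epsilon)$, this proves (b). ∎

Now let $T\ge1$, and divide $[0,T]$ into $J=\lfloor T^{2/3}\rfloor$ windows of length $h=T/J\in[T^{1/3},2T^{1/3}]$. Put $s_j=j/J$, and let $t_j,b_j$ be the functions of Lemma B.1 for the error $\epsilon(jh+\cdot)$.

**Lemma B.2.** *For the protocol $u_T$ and every admissible error,*
$$\operatorname{dist}\big(x_\epsilon(T),g(1)\big)\le\frac1J\sum_{j=0}^{J-1}\Big(\sum_{\omega>0}|b_j(\omega)|^2\,\|P_\omega(s_j)g'(s_j)\|^2\Big)^{1/2}+\frac{M^3h^2}{T}. \tag{B.1}$$

*Proof.* Replacing $H$ by $K$ in (1) changes only a global phase. Let $U_j(\tau)$ be the resulting propagator from time $jh$ to time $jh+\tau$, and set $y_j(\tau)=U_j(\tau)^\dagger g(s_j+\tau/T)$. The triangle inequality and unitary invariance give
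$$\operatorname{dist}\big(x_\epsilon(T),g(1)\big)\le\sum_j\operatorname{dist}\big(U_j(h)g(s_j),g(s_{j+1})\big)=\sum_j\operatorname{dist}\big(y_j(0),y_j(h)\big).$$
Since $Kg=0$, we have $\dot y_j=T^{-1}U_j(\tau)^\dagger g'(s_j+\tau/T)$. Duhamel's formula and $1+\epsilon\le2$ give
$$\|U_j(\tau)-e^{-it_j(\tau)K(s_j)}\|\le M\tau^2/T .$$
Also $\|g'(s_j+\tau/T)-g'(s_j)\|\le M\tau/T$. Integrating $\dot y_j$ and using $g'\perp g$, we find
$$\Big\|y_j(h)-y_j(0)-\frac hT\sum_{\omega>0}b_j(\omega)P_\omega(s_j)g'(s_j)\Big\|\le\frac{M^2h^3/3+Mh^2/2}{T^2}.$$

Let $\phi$ be the geodesic distance between $y_j(0)$ and $y_j(h)$ on the unit sphere. Then $\phi\le Mh/T$ and $\|y_j(h)-y_j(0)\|=2\sin(\phi/2)\ge\phi-\phi^3/24$. Hence
$$\operatorname{dist}\big(y_j(0),y_j(h)\big)\le\phi\le\|y_j(h)-y_j(0)\|+\frac{(Mh/T)^3}{24}.$$
As $M,h,T\ge1$, the error terms of one window add up to at most $M^3h^3/T^2$. Summing over the $T/h$ windows proves (B.1). ∎

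**Proof of (5).** By Lemma B.1(a), the $j$-th summand in (B.1) is at most $(\kappa+2\pi/(\Delta h))\|g'(s_j)\|$. The function $\|g'\|$ is $M$-Lipschitz, so $J^{-1}\sum_j\|g'(s_j)\|\le\ell+Mh/(2T)$. Therefore
$$\Theta(u_T)\le\kappa\ell+\frac{Mh}{2T}+\frac{2\pi M}{\Delta h}+\frac{M^3h^2}{T},$$
and the bounds on $h$ give (5).

**Proof of (6).** Outside a finite set of values of $u$, the number of distinct eigenvalues of $H(u)$ is constant and the spectral projections are continuous [20]. Since $f$ is injective, these values correspond to finitely many $s$. Remove open intervals of total length $\xi$ around them.

On the remaining compact set, the distinct eigenvalues of $K(s)$ are separated by some $\eta>0$, and $\max_\omega\|P_\omega g'\|$ is continuous. For $s_j$ in this set, Lemma B.1(b) bounds the $j$-th summand in (B.1) by $(\nu+o(1))\max_\omega\|P_\omega(s_j)g'(s_j)\|$, uniformly in $j$ and $\epsilon$ as $T\to\infty$. Every other summand is at most $M$. The Riemann sums converge, so $\limsup_T\Theta(u_T)\le\nu\ell_\infty+M\xi$. Let $\xi\to0$ and combine with (5). ∎

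## Appendix C. Proof of Theorems 2 and 3

Let $X$ be the space of states in $\mathcal H$ modulo phase, with its unitarily invariant measure $\mathrm{vol}$. Let $U_\epsilon$ be the propagator of (1) over $[0,T]$. We use the classical fact that changing the speed of a measure-preserving flow reweights its invariant measure [21]. It lets us choose errors that preserve a prescribed density, whatever the protocol does.

**Lemma C.1.** *Let $u$ be a step protocol, and let $\rho:X\to(0,\infty)$ be bounded and Borel. Suppose that for each value $u_0$ of $u$ there is a Borel function $c$ on $X$, constant along the orbits of $e^{-itH(u_0)}$, with $1-\hat\epsilon\le c/\rho\le1+\hat\epsilon$. Then there are admissible errors $\epsilon_y$, $y\in X$, constant on each step, such that $\Psi(y)=U_{\epsilon_y}y$ preserves the measure $\rho\,\mathrm{vol}$.*

*Proof.* Measure-preserving maps can be composed, so it suffices to treat one step, with value $u_0$ and duration $t$. Write $V_\sigma=e^{-i\sigma H(u_0)}$ and
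$$F(y,\sigma)=\int_0^\sigma(\rho/c)(V_{\sigma'}y)\,d\sigma' .$$
Let $\sigma(y,t)$ solve $F(y,\sigma)=t$, and put $\Psi_t(y)=V_{\sigma(y,t)}y$. The bounds on $c/\rho$ show that $\epsilon_y=\sigma(y,t)/t-1$ is admissible. Under this constant error, the step maps $y$ to $\Psi_t(y)$.

By construction, $\Psi_t(V_\sigma y)=\Psi_{t+F(y,\sigma)}(y)$. Let $\varphi$ be bounded and Borel, and let $R>0$. The invariance of $\mathrm{vol}$ and of $c$ under $V_\sigma$, and the substitution $t'=F(y,\sigma)$, give
$$\begin{aligned}\int_X\varphi(\Psi_ty)\rho(y)\,d\mathrm{vol}&=\frac1R\int_X\int_0^R\varphi(\Psi_tV_\sigma y)\,\rho(V_\sigma y)\,d\sigma\,d\mathrm{vol}\\&=\frac1R\int_Xc(y)\int_0^{F(y,R)}\varphi(\Psi_{t+t'}y)\,dt'\,d\mathrm{vol}.\end{aligned}$$
Replacing $t$ by $0$ changes the last inner integral by at most $2t\sup|\varphi|$. Letting $R\to\infty$ shows that the left-hand side equals $\int_X\varphi\rho\,d\mathrm{vol}$. ∎

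**Proof of Theorem 2.** Identify $X$ with the unit Bloch sphere, on which angles equal $2\operatorname{dist}$, and write $|A|$ for area. Let $a_B,a_C$ be the Bloch vectors of $x^B,x^C$. Put $\theta=\Theta(u)$; we may assume $\theta<\pi/2$. Consider the caps
$$A_0=\{a:a\cdot a_B\ge\sin\theta\},\qquad A_1=\{a:a\cdot a_C\ge-\sin\theta\},$$
with angular radii $\pi/2-\theta$ and $\pi/2+\theta$. Every $U_\epsilon$ acts as a rotation that brings $a_B$ within angle $2\theta$ of $a_C$. Hence every $U_\epsilon$ maps $A_0$ into $A_1$.

Apply Lemma C.1 with $\rho=1+\hat\epsilon(1_{A_0}-1_{A_1})$ and $c=1-\hat\epsilon^2$. Since $A_0\subset\Psi^{-1}(A_1)$, we get $\int\rho\,(1_{A_0}-1_{A_1})\,d\mathrm{vol}\le0$. Equivalently,
$$\hat\epsilon\,|A_0\triangle A_1|\le|A_1|-|A_0|=4\pi\sin\theta. \tag{C.1}$$

To compute the symmetric difference, let $z$ be the height along the axis orthogonal to $a_B$ and $a_C$. The area element is $dz\,d\phi$. Put
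$$\psi(z)=\arcsin\min\Big\{1,\frac{\sin\theta}{\sqrt{1-z^2}}\Big\}.$$
At height $z$, the caps are arcs of angles $\pi-2\psi$ and $\pi+2\psi$, with centers $2D$ apart. Thus $A_0\setminus A_1$ occupies the angle $2(D-\psi)_+$, and $A_0\triangle A_1$ occupies the angle $4\psi+4(D-\psi)_+$. Comparing the areas of the caps gives $\int_0^1\psi\,dz=\frac\pi2\sin\theta$. So (C.1) reads
$$\frac\pi2\sin\theta\ \ge\ \hat\epsilon\int_0^1\max\{D,\psi\}\,dz=\hat\epsilon\Big(\frac\pi2\sin\theta+\int_0^1(D-\psi)_+\,dz\Big). \tag{C.2}$$
The middle expression is at least $\hat\epsilon D$, which proves $\sin\theta\ge\frac2\pi\hat\epsilon D$.

For the other bound, let $\gamma=\sin\theta/\sin D$; we may assume $\gamma<1$. Since $(D-\psi)_+\ge(\sin D-\sin\psi)_+$,
$$\int_0^1(D-\psi)_+\,dz\ge\sin D\int_0^1\Big(1-\frac\gamma{\sqrt{1-z^2}}\Big)_+dz=\sin D\,\Big(\sqrt{1-\gamma^2}-\gamma\arccos\gamma\Big).$$
Inserting this into (C.2) gives $\gamma\ge\hat\epsilon\,\Gamma(\gamma)$. By (A.1), $\gamma\ge\kappa$. ∎

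**Proof of Theorem 3.** Let $\theta(y)=\operatorname{dist}(y,x^B)$ and $\rho=e^{-\hat\epsilon\theta/\delta}$. The function $\theta$ is constant along orbits of $e^{-itB}$. Along orbits of $e^{-itC}$, it varies by at most $2\delta$. Indeed, $\theta(e^{-itC}y)=\operatorname{dist}(y,e^{itC}x^B)$, and $e^{itC}x^B$ stays within angle $\delta$ of the given eigenvector.

For $u_0\in\{0,1\}$, set $c(y)=(1+\hat\epsilon)\inf_{t\in\mathbb R}\rho(e^{-itH(u_0)}y)$. This function is upper semicontinuous and constant along orbits, and
$$1+\hat\epsilon\ge c/\rho\ge(1+\hat\epsilon)e^{-2\hat\epsilon}\ge1-\hat\epsilon .$$
So Lemma C.1 applies. For every $y$,
$$\operatorname{dist}(U_{\epsilon_y}x^B,x^B)\le\operatorname{dist}(U_{\epsilon_y}x^B,U_{\epsilon_y}y)+\operatorname{dist}(\Psi(y),x^B)=\theta(y)+\theta(\Psi(y)).$$
Draw $y$ from the normalized measure $\rho\,\mathrm{vol}$. Since $\Psi$ preserves this measure, the right-hand side has mean $2\,\mathbb E\theta$.

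Under normalized $\mathrm{vol}$, a ball of radius $r\le\pi/2$ has measure $\sin^{2d-2}r$. Under $\rho\,\mathrm{vol}$, the density of $\theta$ is therefore proportional to
$$\theta^{2d-3}e^{-\hat\epsilon\theta/\delta}\cdot\Big[\Big(\frac{\sin\theta}\theta\Big)^{2d-3}\cos\theta\ 1_{\theta\le\pi/2}\Big].$$
The first factor is a multiple of the gamma density with mean $(2d-2)\delta/\hat\epsilon$. The bracket is non-increasing, and reweighting by a non-increasing function cannot increase the mean. Hence $2\,\mathbb E\theta\le4(d-1)\delta/\hat\epsilon$, and some $y$ gives (8). ∎

## Appendix D. Proof of the separation on the Ising ring

We use the standard Jordan–Wigner decomposition [22, 23]. For even $N$, there is an invariant subspace containing $x^B$ that is a tensor product of $N/2$ two-level systems, labeled by $k=\pi/N,3\pi/N,\dots,(N-1)\pi/N$. On this subspace,
$$B=-2\sum_k e\cdot\vec\sigma_k,\qquad C=-2\sum_kc_k\cdot\vec\sigma_k,\qquad e=(0,0,1),\quad c_k=(\sin k,0,-\cos k),$$
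where $\vec\sigma_k$ are the Pauli matrices of mode $k$. Each mode starts with Bloch vector $e$, and all modes see the same error. Let $\theta_k$ be the distance between the final state of mode $k$ and the state with Bloch vector $c_k$. Then
$$E_\epsilon=4\sum_k\sin^2\theta_k,\qquad p_\epsilon=\prod_k\cos^2\theta_k. \tag{D.1}$$
Throughout this appendix, $v=2u-1$.

**Proof of (a).** Here $v=1-2s$ with $s=\tau/T$. Diagonalizing mode $k$ gives its gap and the speed of its ground state $g_k$:
$$\omega_k(s)^2=16v^2+8(1-v^2)(1-\cos k),\qquad \alpha_k(s):=\|g_k'(s)\|=\frac{r_k}{v^2+r_k^2},\qquad r_k=\tan\frac k2 .$$
The path of mode $k$ has length $(\pi-k)/2$. By Minkowski's inequality, the full path has length $\ell\ge\frac12(\sum_k(\pi-k)^2)^{1/2}=\Omega(\sqrt N)$, as used in Section 5.

Let $r=\min_kr_k\ge\pi/(2N)$. Then $\alpha_k\le N$ and $|\alpha_k'|\le2N^2$. Since $g_k$ moves in a real plane, $\|g_k''\|\le|\alpha_k'|+\alpha_k^2$. Thus every mode satisfies the assumptions of Section 3, with $M=O(N^2)$ and gap at least $4\sin(k/2)\ge4/N$.

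Below, $\mathcal R$ denotes any term bounded by $c_0N^{c_0}T^{-1/6}$ with an absolute constant $c_0$. Lemma B.2, applied to mode $k$, gives
$$\theta_k\le\beta_k+\mathcal R,\qquad \beta_k=\frac1J\sum_j\alpha_k(s_j)\,|b_j(\omega_k(s_j))|\le N .$$
The functions $b_j$ are the same for all modes. With the weight $W(s)=|v|+r$, the Cauchy–Schwarz inequality yields
$$\sum_k\beta_k^2\le\Big(\max_k\frac1J\sum_j\alpha_k(s_j)^2W(s_j)\Big)\Big(\frac1J\sum_j\frac{\sum_k|b_j(\omega_k(s_j))|^2}{W(s_j)}\Big). \tag{D.2}$$
The functions $\alpha_k^2W$ and $1/W$ have Lipschitz constants polynomial in $N$. Their Riemann sums therefore differ from their integrals by $\mathcal R$. These integrals satisfy
$$\int_0^1\alpha_k^2W\,ds\le\frac12\int_{\mathbb R}\frac{r_k^2(|v|+r)}{(v^2+r_k^2)^2}\,dv=\frac12\Big(1+\frac{\pi r}{2r_k}\Big)\le\frac{2+\pi}4,$$
$$\int_0^1\frac{ds}W=\ln\Big(1+\frac1r\Big)\le\ln N .$$

It remains to bound the inner sum over $k$ in (D.2). For adjacent modes, the values of $\cos k$ differ by at least $2\sin(2\pi/N)\sin(\pi/N)\ge16/N^2$. Since $4/N\le\omega_k\le4$, the frequencies satisfy the hypothesis of Lemma B.1(b) with $\eta=16(1-v^2)/N^2$ whenever $|v|<1$. For grid points with $1-v^2\ge h^{-1/2}$, the inner sum is thus at most $\nu^2+\mathcal R$. The other grid points form a fraction at most $h^{-1/2}+2/J$ of all grid points. For them, the inner sum and $1/W$ are both at most $N$, so they contribute $\mathcal R$.

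Since $\hat\epsilon\le1/2$, we have $\nu^2\le\frac23\hat\epsilon^2$. Altogether,
$$\sum_k\theta_k^2\le\frac{2+\pi}4\,\nu^2\ln N+\mathcal R\le0.86\,\hat\epsilon^2\ln N+\mathcal R .$$
Also, (5) gives $\theta_k\le\pi\kappa/2+\mathcal R\le\pi/4+\mathcal R$. For $T\ge c(N/\hat\epsilon)^c$ with $c$ large enough, we conclude that $\sum_k\theta_k^2\le\hat\epsilon^2\ln N$ and that $\theta_k\le1$ for all $k$. On $[0,1]$, we have $\sin\theta\le\theta$ and $\cos\theta\ge e^{-\theta^2}$. Now (D.1) proves (a). ∎

**Proof of (b).** We construct a random error that dephases all modes with small $k$ at once. As in the quantum Zeno effect [24], repeated dephasing blocks their passage to the target.

Cut $[0,T]$ into consecutive blocks with $\int|v|\,d\tau=\pi/(8\hat\epsilon)$, followed by a possibly empty remainder on which this integral is smaller. Since $1=|v|+(1-|v|)$, each of these intervals has length at most
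$$h_0=\frac\pi{8\hat\epsilon}+S(u).$$
On each block, set $\epsilon=\pm\hat\epsilon\operatorname{sgn}v$, with independent uniformly random signs for different blocks. On the remainder, set $\epsilon=0$.

We have $24\pi h_0\le30/\hat\epsilon+76S(u)$. Hence each of the $m$ lowest modes satisfies $k\le2\pi m/N\le1/(12h_0)$. As $h_0\ge\pi/4$, it also satisfies $k<1/9$. Fix such a mode. Its Bloch vector $a$ obeys
$$\dot a=-4(1+\epsilon)\big[v\,e+(1-u)(c_k+e)\big]\times a,\qquad\|c_k+e\|=2\sin(k/2)\le k .$$

By Duhamel's formula, dropping the term with $c_k+e$ changes the propagator of a block by at most $4(1+\hat\epsilon)kh_0\le1/2$ in norm. Without this term, the propagator is a rotation about $e$ by the angle
$$-4\int(1+\epsilon)v\,d\tau=-4\int v\,d\tau\mp\frac\pi2 .$$
The two possible angles differ by $\pi$, so the two rotations average to the projection $\Pi$ onto $e$. The mean propagator of each block therefore has the form $\Pi+G$ with $\|G\|\le1/2$.

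Such a map preserves the cone $\mathcal K=\{a:\|a\|\le\sqrt2\,a\cdot e\}$. Indeed, for $a\in\mathcal K$, the vector $(\Pi+G)a$ lies in the ball of radius $(a\cdot e)/\sqrt2$ about $(a\cdot e)e$, and this ball is contained in $\mathcal K$. The signs are independent and $e\in\mathcal K$. Hence the mean Bloch vector $\bar a$ after all blocks lies in $\mathcal K$.

The propagator $Q$ of the remainder differs from a rotation about $e$ by at most $4kh_0\le1/3$. Consequently,
$$-c_k\cdot Q\bar a\ \ge\ e\cdot Q\bar a-k\|\bar a\|\ \ge\ e\cdot\bar a-\Big(\frac13+\frac19\Big)\|\bar a\|\ \ge\ 0 .$$
Since $\sin^2\theta_k=(1-c_k\cdot a(T))/2$, the mean of $\sin^2\theta_k$ is at least $1/2$.

The same random error works for all $m$ modes. For some choice of signs, the sum of $\sin^2\theta_k$ over these modes is therefore at least $m/2$. By (D.1), this gives $E_\epsilon\ge2m$. The inequality of arithmetic and geometric means then gives $p_\epsilon\le2^{-m}$. ∎
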